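# Conditions for James-Stein Domination by Hierarchical Variational Bayes in Linear Inverse Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear inverse problem, the variational Bayes (VB) estimator of the automatic relevance determination model is known to satisfy, asymptotically, a James-Stein type shrinkage equation. The equation is implicit unless the lead field vectors are orthogonal, so it does not tell whether the estimator keeps the James-Stein advantage over the maximum likelihood (ML) estimator. In this paper, we study this question for the fully factorized posterior, known Gaussian noise, and true currents of order $n^{-1/2}$, where $n$ is the number of samples. Let $U$ be the length of the time series and $\lambda$ the smallest eigenvalue of the normalized Gram matrix. For $\lambda>1/2$, the equation has one solution, which approximates every local VB solution within $O(n^{-1})$, uniformly in the data. For $U$ above an absolute constant, the VB estimator asymptotically dominates the ML estimator in prediction error whenever $\lambda\ge U/(2(U-2))$, and this threshold cannot be lowered. A stronger condition on $\lambda$ suffices for every $U\ge4$. When the lead field has more distinct directions than its rank, the global VB solution fails to dominate for every $U$.

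## 1 Introduction

The automatic relevance determination model (ARD) [2] removes irrelevant parameters through a hierarchical prior. Its variational Bayes (VB) approximation has been used to estimate brain currents from magnetoencephalography data [3]. Nakajima and Watanabe [1] analyzed a simplified version of this method. Their main theorem says that, up to $O_p(n^{-1})$, each element of the VB estimator is a positive-part James-Stein (JS) type shrinkage of a partial residual. That residual contains the other elements of the estimator, so the theorem gives the estimator explicitly only for orthogonal lead field vectors. In that case the classical theory [5, 6] yields domination over the maximum likelihood (ML) estimator when the time series has length $U\ge4$. The effects of nonorthogonality and ill-posedness were largely left open.

The exact solution of fully-observed VB matrix factorization [7, 8] later gave a non-asymptotic formula for each element given the others. It settles the orthogonal case, and otherwise serves as one step of an iteration, as in [9]. Related fixed-point thresholding rules and their unbiased risk estimates were studied by Sardy [10] and Jiang [11]. Risk comparisons under nonorthogonality exist for other estimators, such as adaptive ridge rules [12, 13]. To our knowledge, none of these works decides domination for the VB estimator with a nonorthogonal lead field.

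In this paper, we keep the model of [1] and strengthen its theorem in three steps. Let $\lambda$ be the smallest eigenvalue of the normalized Gram matrix. Domination refers to the prediction error as $n\to\infty$, with true currents of order $n^{-1/2}$.

1. For $\lambda>1/2$, we replace the implicit relation by a uniquely defined function of the data, with a deterministic error bound (Theorem 1).
2. We prove domination for $U\ge4$ and $\lambda\ge\sqrt U/(2(\sqrt U-1))$. For $U$ above an absolute constant, we obtain the exact threshold $U/(2(U-2))$. Neither bound depends on the number of sites (Theorem 2, our main result).
3. We give a necessary condition for domination by the global VB solution. It excludes every ill-posed lead field, unless the ill-posedness comes only from zero or parallel columns (Theorem 3).

Sections 2 and 3 describe the VB approach and the model, and Section 4 fixes the setting. Section 5 contains the theorems. Discussion and conclusions follow in Sections 6 and 7. The estimates needed for the exact threshold are proved in the Appendix.

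## 2 Variational Bayes Approach

For a model $p(Y^n|\vartheta)$ with prior $\phi(\vartheta)$, the generalized free energy of a trial posterior $r$ is

$$\bar F(r)=\Big\langle\log\frac{r(\vartheta)}{p(Y^n|\vartheta)\phi(\vartheta)}\Big\rangle_r. \tag{1}$$

The VB approach [4] minimizes Eq.(1) over a restricted family of distributions. The VB estimator is the mean under a minimizer. Minimizers are global unless we say otherwise, and any measurable choice among them is allowed.

## 3 Model

Let $V=(v_1,\dots,v_M)$ be the lead field matrix. We observe $n$ independent copies of the time series

$$y^{(u)}\sim\mathcal N\Big(\sum_{m=1}^M v_m\,b_m a_m^{(u)},\ \sigma^2I\Big),\qquad u=1,\dots,U, \tag{2}$$

where the noise is independent over time and $\sigma^2$ is known. The current at site $m$ is $b_ma_m\in\mathbb R^U$. The priors are independent, with $a_m\sim\mathcal N(0,c_a^2I_U)$ and $b_m\sim\mathcal N(0,c_b^2)$. A site with $v_m=0$ is estimated as zero, so we delete such sites.

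## 4 Setting

### 4.1 Normalization and Restriction on Posterior Distribution

Put

$$\varepsilon_m=\frac{\sigma}{\sqrt n\,c_ac_b\|v_m\|},\qquad \varepsilon=(\varepsilon_1,\dots,\varepsilon_M).$$

We divide $a_m$ by $c_a\sqrt{\varepsilon_m}$ and $b_m$ by $c_b\sqrt{\varepsilon_m}$. Both prior precisions become $\varepsilon_m$, and the current is multiplied by $\sqrt n\|v_m\|/\sigma$. We then scale the columns of $V$ to unit length, multiply the sample mean by $\sqrt n/\sigma$, and project it onto the range of $V$. From now on $V$ is an $N\times M$ matrix of rank $N$ with unit columns, and

$$Y=V\Theta+Z. \tag{3}$$

Here $\Theta\in\mathbb R^{M\times U}$ is the normalized true current, and $Z$ has independent standard normal entries. Let $G=V^tV$, let $\lambda$ be its smallest eigenvalue, and put $K=G^{-1}$ when $\lambda>0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm. Rows of matrices are treated as vectors in $\mathbb R^U$.

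As in [1], all scalar parameters are independent under $r$. The optimal factors then have the form $a_m\sim\mathcal N(\mu_m,\alpha_mI_U)$ and $b_m\sim\mathcal N(\nu_m,\beta_m)$ [1, Eqs.(19), (21)]. Define

$$x_m=\nu_m\mu_m,\qquad A_m=\|\mu_m\|^2+U\alpha_m,\qquad B_m=\nu_m^2+\beta_m,$$

and let $X$ have rows $x_m$. Evaluating Eq.(1) gives

$$2\bar F=\|Y-VX\|^2+\sum_m f_m+\text{const.}, \tag{4}$$

$$f_m=-U\log\alpha_m-\log\beta_m+\varepsilon_m(A_m+B_m)+A_mB_m-\|x_m\|^2.$$

This function is coercive, so it has a minimizer. We denote the VB estimator by $\hat X$.

### 4.2 Generalization Error

We measure performance by

$$\mathcal E_n(\Theta)=\mathbb E\|V(\hat X-\Theta)\|^2.$$

This is $2n$ times the expected Kullback-Leibler divergence of the plug-in prediction. Every ML estimator has error $NU$. Holding $\Theta$ fixed means that the true current is of order $n^{-1/2}$, which is the scale at which relevance is hard to decide.

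We say that the VB estimator *asymptotically dominates* the ML estimator if $\limsup_n\mathcal E_n(\Theta)<NU$ for every $\Theta$. We say that it *is beaten* if $\liminf_n\mathcal E_n(\Theta)>NU$ for some $\Theta$.

## 5 Theoretical Analysis

### 5.1 Variational Condition

For a given $X$, put $R=Y-VX$ and $Q=V^tR$. Let $q_m$ be the rows of $Q$, and let $z_m=x_m+q_m$ be the partial residual. Without its remainder, the relation in [1, Theorem 1] reads

$$x_m=\mathcal S(z_m)\quad(m=1,\dots,M),\qquad \mathcal S(z)=\big(1-U/\|z\|^2\big)_+z. \tag{5}$$

Like other thresholding rules [14], $\mathcal S$ comes from a penalty. Define

$$\rho(r)=\frac12\int_0^r\big(\sqrt{s^2+4U}-s\big)ds,\qquad L(X)=\frac12\|Y-VX\|^2+\sum_m\rho(\|x_m\|).$$

With the parametrization $r=\sqrt U(1-w)/\sqrt w$, $0<w\le1$, we have

$$\rho=\frac U2(1-w-\log w),\qquad \rho'=\sqrt{Uw},\qquad \rho''=-\frac w{1+w}\ge-\frac12. \tag{6}$$

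Let $\partial\rho(x)$ be the single point $\rho'(\|x\|)x/\|x\|$ for $x\ne0$, and the ball of radius $\sqrt U$ for $x=0$. Since $\rho'(r)(r+\rho'(r))=U$, Eq.(5) is equivalent to $q_m\in\partial\rho(x_m)$ for all $m$. This is the stationarity condition of $L$. By Eq.(6), the function $\rho(\|x\|)+\|x\|^2/4$ is convex. Hence

$$\langle q-q',x-x'\rangle\ge-\tfrac12\|x-x'\|^2\qquad\text{for } q\in\partial\rho(x),\ q'\in\partial\rho(x'). \tag{7}$$

The next lemma rests on the quadratic equation for one component found in [7, 8], which we rederive.

**Lemma 1.** *At every local minimizer of Eq.(4), $q_m$ lies within distance $\varepsilon_m$ of $\partial\rho(x_m)$.*

(Proof) We drop the index $m$. As a function of this site's variables, Eq.(4) equals

$$-2\nu\langle z,\mu\rangle+AB+\varepsilon(A+B)-U\log\alpha-\log\beta$$

plus a constant, and $z$ does not depend on these variables. Stationarity gives

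$$\alpha^{-1}=B+\varepsilon,\qquad\beta^{-1}=A+\varepsilon,\qquad\mu=\alpha\nu z,\qquad\nu=\beta\langle z,\mu\rangle.$$

Put $p=(\alpha\beta)^{-1/2}$ and $r=\|x\|$. If $x\ne0$, then $x$ is a positive multiple of $z$, and $\|z\|=p$. If $x=0$, then $\mu=0$ and $\nu=0$, and positive semidefiniteness of the Hessian in $(\mu,\nu)$ gives $\|z\|\le p$.

In both cases $\|\mu\|^2/\alpha=\nu^2/\beta=rp$. Therefore $p^2=rp+U+\varepsilon/\alpha=rp+1+\varepsilon/\beta$. With $y=p-r$, this gives

$$(py-U)(py-1)=\varepsilon^2p^2,$$

where both factors are positive. Thus $0<py-U\le\varepsilon p$. Since $py-U=(y-\rho'(r))(p+\rho'(r))$, we obtain $0<y-\rho'(r)\le\varepsilon$. Finally, $q=yx/r$ if $x\neq0$, and $\|q\|\le y$ if $x=0$. (Q.E.D.)

### 5.2 Variational Bayes Solution

**Theorem 1.** *If $\lambda>1/2$, Eq.(5) has exactly one solution $X^*=X^*(Y)$, and it is Lipschitz in $Y$. For all $n$, $U$ and $Y$, every local minimizer of Eq.(4) satisfies*

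$$\|\hat X-X^*\|\le\frac{\|\varepsilon\|}{\lambda-1/2}.$$

*In the original units, the bound is $O(n^{-1})$ uniformly in the data. Moreover, $\mathcal E_n(\Theta)$ converges to $\mathcal E^*(\Theta)=\mathbb E\|V(X^*-\Theta)\|^2$ at rate $O(n^{-1/2})$, uniformly in $\Theta$.*

(Proof) By Eq.(6), $L$ is $(\lambda-1/2)$-strongly convex; this is the usual convexity argument for concave penalties [15]. It gives existence, uniqueness and Lipschitz continuity.

Put $\delta=\hat X-X^*$, so that $\hat Q-Q^*=-G\delta$. Lemma 1 and Eq.(7) give $\langle\delta,G\delta\rangle\le\frac12\|\delta\|^2+\|\varepsilon\|\|\delta\|$, which proves the bound. Since $\|q_m^*\|\le\sqrt U$, the residual is bounded, and so is $\mathcal E^*$. The last claim follows from the triangle inequality in $L^2$. (Q.E.D.)

For a general lead field we have the following limit. Let $\Phi(Y)=\min_XL(X)$.

**Lemma 2.** *For any $V$, the function $\Phi$ is Lipschitz, and the residuals $R$ of the minimizers of $L$ are bounded uniformly in $Y$. For almost every $Y$, we have $V\hat X\to Y-\nabla\Phi(Y)$ as $n\to\infty$.*

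(Proof) A minimizer of $L$ has $\|q_m\|\le\sqrt U$. Since $V$ has rank $N$, its residual is bounded. The function $\Phi(Y)-\|Y\|^2/2$ is concave, so $\Phi$ is locally Lipschitz and almost everywhere differentiable. With $X$ frozen at a minimizer, $L$ touches $\Phi$ from above. At a point of differentiability, every minimizer therefore has $R=\nabla\Phi(Y)$. In particular, $\Phi$ is Lipschitz.

Fix a site and $r=\|x\|$, and write $f=f^{(1)}+f^{(2)}+U\log U$, where

$$f^{(1)}=-U\log\frac{U\alpha}A-\log(\beta A)+AB-r^2,\qquad f^{(2)}=\varepsilon A-(U-1)\log A+\varepsilon B.$$

The term $f^{(1)}$ is invariant under $(a,b)\to(ca,b/c)$. For $r>0$, put $s=\beta A$ and $k=\alpha\nu^2$. Then

$$f^{(1)}=s-\log s+U\Big\{k+\log\Big(1+\frac{r^2}{Uk}\Big)\Big\}.$$

Its minimum is $1+2\rho(r)$, attained at $s=1$ and $k=1-w$. There $AB=r^2+Uk+1\le r^2+U+1$. The same conclusion holds for $r=0$, with $\mu=0$, $\nu=0$ and $s=1$.

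Next, $f^{(2)}\ge f_0:=\inf_A\{\varepsilon A-(U-1)\log A\}$. Rescaling so that $A=(U-1)/\varepsilon+\sqrt{AB}$ gives $f^{(2)}\le f_0+2\varepsilon\sqrt{AB}$.

Consequently, $\hat X$ minimizes $L$ plus a remainder lying between $0$ and $\sum_m\varepsilon_m(\|x_m\|^2+U+1)^{1/2}$. It follows that $L(\hat X)\to\Phi(Y)$. Since $L$ is coercive, $\hat X$ stays bounded and all its cluster points minimize $L$. (Q.E.D.)

### 5.3 Domination Threshold

**Theorem 2.** *Let $U\ge4$ and $\lambda_U=U/(2(U-2))$.*

*(i) If $\lambda\ge\sqrt U/(2(\sqrt U-1))$, the VB estimator asymptotically dominates the ML estimator.*

*(ii) There is an absolute constant $U_0$ such that, for $U\ge U_0$, the same holds whenever $\lambda\ge\lambda_U$.*

*(iii) For every $\lambda_0\in(0,\lambda_U)$, there is a lead field with $\lambda=\lambda_0$ for which the VB estimator is beaten.*

*In (i) and (ii), $M$ is arbitrary, any local minimizer may be used, and $\sup_\Theta\mathcal E_n(\Theta)\le NU+O(n^{-1/2})$.*

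(Proof) For (i) and (ii), Theorem 1 reduces the claims to $\mathcal E^*(\Theta)<NU$. Here $N=M$, and we omit the asterisk on $X$ and $Q$. Only the bound $G\succeq\lambda I$ is used, so we may set $\lambda$ equal to the stated lower bound.

*Derivative of the solution.* Put $j=V^tY$. Fix $m$, and let $X^0$ be the solution with site $m$ deleted. It depends only on $j_{-m}=(j_k)_{k\ne m}$. Define

$$q^0=j_m-\sum_{k\ne m}G_{mk}x_k^0,\qquad t=\|q^0\|. \tag{8}$$

By uniqueness, $x_m=0$ exactly when $t\le\sqrt U$, and then $q_m=q^0$. Given $j_{-m}$, the vector $q^0$ is normal with covariance $I_U/K_{mm}$. Hence $t\ne\sqrt U$ almost surely, and the active set $\mathcal A=\{m:x_m\ne0\}$ is locally constant around almost every $Y$.

Let $w_m=\min(1,U/\|z_m\|^2)$. For an active site, $x_m=(1-w_m)z_m$ and $\|q_m\|^2=Uw_m$. With $e_m=z_m/\|z_m\|$, the Hessian of $\rho(\|x\|)$ at $x_m$ is

$$H_m=h_m(I-e_me_m^t)-d_me_me_m^t,\qquad h_m=\frac{w_m}{1-w_m},\quad d_m=\frac{w_m}{1+w_m}.$$

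Let $H$ be block diagonal with these blocks. Differentiating Eq.(5) gives

$$dX_{\mathcal A}=J\,dj_{\mathcal A},\qquad J=(G_{\mathcal A}\otimes I_U+H)^{-1}.$$

A diagonal block of the inverse of a positive definite matrix is at least the inverse of the corresponding block. Together with $G\succeq\lambda I$, this shows that the diagonal blocks of $J$ satisfy

$$(I+H_m)^{-1}\preceq J_m\preceq(\lambda I+H_m)^{-1}. \tag{9}$$

Put $T_m=\operatorname{tr}(H_mJ_m)$ for active sites and $T_m=U$ otherwise. The divergence of $R$ with respect to $Y$ is $\sum_mT_m$. Since $V(X-\Theta)=Z-R$, Stein's identity [6] gives

$$NU-\mathcal E^*=\mathbb E\Big[2\sum_mT_m-\langle Q,KQ\rangle\Big]. \tag{10}$$

*Part (i).* We have $\langle Q,KQ\rangle\le\sum_m\|q_m\|^2/\lambda$. For an active site, Eq.(9) gives

$$T_m\ge(U-1)w_m-\frac{d_m}{\lambda-d_m}\ge w_m\Big(U-1-\frac1{2\lambda-1}\Big).$$

Therefore $2T_m\ge Uw_m/\lambda$ as soon as $U\ge(2\lambda/(2\lambda-1))^2$, which is the assumption. An inactive site contributes at least $2U-U/\lambda>0$. Inactive sites occur with positive probability, so Eq.(10) is positive.

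*Part (ii).* Now $1/\lambda=2(U-2)/U$, and we show that the losses are compensated on average. For an active site, define a gain and a loss by

$$\gamma_m=h_m\operatorname{tr}\big((I-e_me_m^t)J_m\big)-(U-1)w_m,\qquad \ell_m=d_m\,e_m^tJ_me_m-w_m.$$

For an inactive site, put $\gamma_m=U-(U-2)\|q_m\|^2/U$ and $\ell_m=0$. All of these are nonnegative, by Eq.(9) in the active case. In both cases

$$2T_m=\|q_m\|^2/\lambda+2\gamma_m-2\ell_m.$$

Let $\Lambda=\lambda^{-1}I-K$, and let $\xi_m$ be the rows of $\Lambda Q$. Since $0\preceq\Lambda\preceq\lambda^{-1}I$, we have $\langle Q,\Lambda Q\rangle\ge\lambda\sum_m\|\xi_m\|^2$. Thus Eq.(10) gives

$$NU-\mathcal E^*\ge\sum_m\mathbb E\big[\lambda\|\xi_m\|^2+2\gamma_m-2\ell_m\big]. \tag{11}$$

Put $\bar w_m=\mathbb Ew_m>0$ and $\mathcal B=\{m:1/2<w_m<1\}$. In the Appendix we prove that, for $U\ge55$ and absolute constants $c,C>0$,

$$\sum_m\ell_m\le\frac12\sum_m\gamma_m+\sum_{m\in\mathcal B}(2+\ell_m)\quad\text{almost surely}, \tag{12}$$

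$$\mathbb E\big[(2+\ell_m)1\{m\in\mathcal B\}\big]\le CU^{1/4}\bar w_m^2, \tag{13}$$

$$\mathbb E\big[\lambda\|\xi_m\|^2+\gamma_m\big]\ge c\sqrt U\,\bar w_m^2. \tag{14}$$

Substituting these into Eq.(11) yields

$$NU-\mathcal E^*\ge\big(c\sqrt U-2CU^{1/4}\big)\sum_m\bar w_m^2,$$

which is positive once $U$ exceeds an absolute constant.

*Part (iii).* Take $G=(1+s)I-s\mathbf 1\mathbf 1^t$ with $s=(1-\lambda_0)/(M-1)$. Its diagonal is one, and its smallest eigenvalue is $\lambda_0$. We have $\mathbf 1^tK\mathbf 1=M/\lambda_0$, while $\operatorname{tr}K/M\to1$ as $M\to\infty$. Since $U/\lambda_0>2(U-2)$, the necessary condition in Theorem 3 below fails for large $M$. (Q.E.D.)

### 5.4 Necessary Condition and Ill-Posedness

**Theorem 3.** *Let $V$ and $U$ be arbitrary, and suppose that the VB estimator is not beaten. Keep one column from each class of parallel columns of $V$. Then the remaining columns are linearly independent, and their inverse Gram matrix $K$ satisfies*

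$$UK\preceq2(U-2)\operatorname{diag}(K). \tag{15}$$

*In particular, the VB estimator is beaten if $U\le3$, or if $V$ has more distinct column directions than its rank.*

(Proof) *Step 1: a superharmonic function.* By Lemma 2 and Fatou's lemma,

$$\mathbb E\|Z-\nabla\Phi(Y+Z)\|^2\le NU\qquad\text{for every fixed }Y\in\mathbb R^{N\times U}.$$

Put $\bar\Phi(Y)=\mathbb E\Phi(Y+Z)$. The inequalities of Jensen and the last display, with Stein's identity, give

$$\|\nabla\bar\Phi\|^2\le\mathbb E\|\nabla\Phi\|^2\le2\,\mathbb E\langle Z,\nabla\Phi\rangle=2\Delta\bar\Phi.$$

Hence $e^{-\bar\Phi/2}$ is superharmonic.

*Step 2: its limit at infinity.* Call an index set $\mathcal I$ a basis if the submatrix $V_{\mathcal I}$ is square and invertible. Let $\Omega$ be the open set of all $Y$ such that no $V_{\mathcal I}^{-1}Y$ has a zero row. On $\Omega$, define

$$g_{\mathcal I}(Y)=\prod_{m\in\mathcal I}\|(V_{\mathcal I}^{-1}Y)_m\|^{-U/2},\qquad g=\max_{\mathcal I}g_{\mathcal I}.$$

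By Eq.(6), $\rho(r)=U\log r+c_0+o(1)$ as $r\to\infty$, for a constant $c_0$. We claim that, for $Y\in\Omega$ and fixed $Z$,

$$\Phi(sY+Z)-NU\log s\to Nc_0-2\log g(Y)\qquad(s\to\infty). \tag{16}$$

The upper bound follows by fitting the data exactly with the best basis.

For the lower bound, take minimizers along a subsequence on which every $\|x_m\|/s$ converges in $[0,\infty]$. The residuals are bounded, so $VX/s\to Y$. The columns with a positive limit span $\mathbb R^N$. Otherwise, a row of some $V_{\mathcal I}^{-1}$ would annihilate all of them, and hence $Y$, contrary to $Y\in\Omega$. These columns therefore contain a basis $\mathcal I$, whose penalties add up to at least $NU\log s-O(1)$. The upper bound then forces all other rows of $X$ to be bounded. Thus $X_{\mathcal I}/s\to V_{\mathcal I}^{-1}Y$, and Eq.(16) follows from $\rho\ge0$.

Since $\Phi$ is Lipschitz, dominated convergence gives the same limit for $\bar\Phi(sY)-NU\log s$. So a positive multiple of $g$ is the pointwise limit on $\Omega$ of the superharmonic functions $s^{NU/2}e^{-\bar\Phi(sY)/2}$. By Fatou's lemma, $g(Y)$ is at least the average of $g$ over every small sphere centered at $Y$. This has two consequences.

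(a) Branches that attain the maximum at the same point have equal gradients there. Otherwise, the average over a sphere of radius $r$ would exceed $g(Y)$ by a positive multiple of $r$, up to $O(r^2)$.

(b) Wherever $g_{\mathcal I}=g$, we have $\Delta g_{\mathcal I}\le0$. With $X=V_{\mathcal I}^{-1}Y$, $p_m=x_m/\|x_m\|^2$ and $K=(V_{\mathcal I}^tV_{\mathcal I})^{-1}$, this reads

$$U\sum_{m,k}K_{mk}\langle p_m,p_k\rangle\le2(U-2)\sum_mK_{mm}\|p_m\|^2. \tag{17}$$

This is impossible for $U=1$, so $U\ge2$.

*Step 3: all bases coincide.* Restrict to $Y=(\operatorname{Re}y,\operatorname{Im}y,0,\dots,0)$ with $y\in\mathbb C^N$. Then

$$g_{\mathcal I}=|P_{\mathcal I}|^{-U/2},\qquad P_{\mathcal I}(y)=\prod_{m\in\mathcal I}(V_{\mathcal I}^{-1}y)_m.$$

Remove from $\mathbb C^N$ the zeros of all $P_{\mathcal I}$ and the critical points of all nonconstant ratios $P_{\mathcal I}/P_{\mathcal I'}$. What remains is the complement of a proper complex algebraic set, so it is connected and dense.

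On this set, (a) shows that two branches can share the maximum only if their ratio is constant, and then they are identical. Each set $\{g_{\mathcal I}=g\}$ is therefore both open and closed in it. Hence one basis $\mathcal I$ satisfies $|P_{\mathcal I}|\le|P_{\mathcal I'}|$ on $\mathbb C^N$ for all $\mathcal I'$.

Each of the $N$ distinct linear factors of $P_{\mathcal I'}$ must then divide $P_{\mathcal I}$. Thus $V_{\mathcal I}^{-1}$ and $V_{\mathcal I'}^{-1}$ have the same rows up to order and scale, and the two bases have the same columns up to order and sign. Every column belongs to some basis, which proves the first assertion.

Now $g=g_{\mathcal I}$ throughout $\Omega$, so Eq.(17) holds for all nonzero $p_m$. Taking them parallel and using continuity gives Eq.(15). Its diagonal entries force $U\ge4$. (Q.E.D.)

### 5.5 Comparison with Shrinkage Estimation

As a cheaper substitute for the VB estimator, [1] proposed applying $\mathcal S$ to each row of the minimum norm ML estimator. Its behavior is governed by the opposite end of the spectrum.

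**Proposition 1.** *Let $V$ have full column rank. The estimator with rows $\mathcal S((V^{-1}Y)_m)$ has error at most $NU$ for every $\Theta$ if and only if $\lambda_{\max}(G)\le2(U-2)/U$.*

(Proof) Put $q(x)=x-\mathcal S(x)$, and let $Q$ have rows $q((V^{-1}Y)_m)$. By Stein's identity, the error minus $NU$ equals

$$\mathbb E\Big[\langle Q,GQ\rangle-2\sum_m(\operatorname{div}q)((V^{-1}Y)_m)\Big].$$

We have $\operatorname{div}q=(U-2)\|q\|^2/U$ for $\|x\|>\sqrt U$, and $\operatorname{div}q=U\ge\|q\|^2$ inside that ball. This proves sufficiency.

Conversely, let $p\in\mathbb R^M$ have nonzero entries, and let $\Theta$ have rows $se/p_m$ for a unit vector $e$. The integrand is bounded, and the event $\|Z\|>\sqrt s$ has probability $o(s^{-2})$. Hence $s^2$ times the expectation tends to $U^2p^tGp-2U(U-2)\|p\|^2$ as $s\to\infty$. Taking $p$ near a top eigenvector proves necessity. (Q.E.D.)

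## 6 Discussion

### 6.1 Features

At $U=4$, Eq.(15) forces $K$ to be diagonal. For $U\ge5$, Theorem 2(i) admits nonorthogonal lead fields of any size. Thus five is the shortest time series for which domination survives correlation between distinct directions. The tolerance grows with $U$, and the threshold tends to $1/2$.

It was suggested in [1] that the VB estimator may suffer less from nonorthogonality than the substitute of Section 5.5. This is true in the following example. Let all pairs of columns have correlation $1/3$, so that $\lambda=2/3$ and $\lambda_{\max}=(M+2)/3$. The VB estimator asymptotically dominates the ML estimator for every $M$ once $U\ge16$. The substitute fails to do so for every $U$ once $M\ge4$.

### 6.2 Effect of Ill-Posedness

In Theorem 3, the obstruction is the competition between bases, which creates kinks in the limiting free energy. This is related to the degrees of freedom spent on model search [16].

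The theorem does not deny the benefit of the ARD for suitable currents. For example, the proof of Lemma 1 shows that $\langle\hat Q,\hat X\rangle\ge0$. Hence $\|V\hat X\|^2\le\|Y\|^2-\|\hat R\|^2$, and $\mathcal E_n(0)<NU$ for every $V$. What ill-posedness rules out is an advantage for all currents at once.

## 7 Conclusions and Future Work

For $\lambda>1/2$, we have shown that the shrinkage equation of [1] determines the VB estimator up to a uniform error. The estimator asymptotically inherits the JS domination above a threshold on $\lambda$, which is exactly $U/(2(U-2))$ for $U=4$ and for all $U\ge U_0$. The global solution is beaten when the distinct lead field directions are linearly dependent.

We have not computed $U_0$. For $5\le U<U_0$, our results only place the threshold between $U/(2(U-2))$ and $\sqrt U/(2(\sqrt U-1))$. The threshold is sharp as a condition on $\lambda$, and particular lead fields below it may still give domination. Closing the gap and characterizing those lead fields remain future work.

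## Appendix: Proofs of Eqs.(12)–(14)

Throughout, $U\ge55$, $\lambda=\lambda_U$ and $G\succeq\lambda I$. The letter $C$ denotes absolute constants.

### A.1 Proof of Eq.(12)

Let $\mathcal W=\{m:w_m\le1/2\}$, so that $\mathcal A=\mathcal W\cup\mathcal B$, and put $E=G_{\mathcal W}-I\succeq-I/2$. For $m\in\mathcal W$ and $c\in(0,3/2]^{\mathcal W}$, define

$$\psi_m(c)=c_m^{-1}\big[(E+\operatorname{diag}(c)^{-1})^{-1}\big]_{mm}-1.$$

By the Schur complement formula, $\psi_m(c)=(1-c_mk)^{-1}-1$, where $k\ge0$ is nondecreasing in the other entries of $c$. So $\psi_m$ is nondecreasing in every entry.

Since $E_{mm}=0$, we have $\psi_m(s\mathbf 1)=[s^2E^2(I+sE)^{-1}]_{mm}$. The inequality $9(1+y/2)/(1+3y/2)\le27$ for $y\ge-1/2$ then gives

$$\psi_m(\mathbf 1+w)\le\psi_m(\tfrac32\mathbf 1)\le27\,\psi_m(\tfrac12\mathbf 1)\le27\,\psi_m(\mathbf 1-w). \tag{18}$$

Let $D_h=\operatorname{diag}(h_m)$ and $D_d=\operatorname{diag}(d_m)$, on the index set under consideration. Then $-D_d\otimes I\preceq H\preceq D_h\otimes I$.

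The upper bound on $H$ gives $J_m\succeq[(G_{\mathcal A}+D_h)^{-1}]_{mm}I\succeq[(G_{\mathcal W}+D_h)^{-1}]_{mm}I$. Since $1+h_m=(1-w_m)^{-1}$, it follows that

$$\gamma_m\ge(U-1)w_m\psi_m(\mathbf 1-w).$$

The lower bound on $H$, with $1-d_m=(1+w_m)^{-1}$, gives

$$\ell_m\le w_m\psi_m(\mathbf 1+w)+d_m\Pi_{mm},\qquad \Pi=\big[(G_{\mathcal A}-D_d)^{-1}\big]_{\mathcal W\mathcal W}-(G_{\mathcal W}-D_d)^{-1}.$$

By block inversion, $\Pi$ is positive semidefinite with rank at most $|\mathcal B|$. On $\mathcal W$ we have $d_m\le1/3$, so $\Pi\preceq(\lambda I-D_d)^{-1}\preceq6I$. Hence $\sum_{m\in\mathcal W}d_m\Pi_{mm}\le2|\mathcal B|$. With Eq.(18), we obtain

$$\sum_{m\in\mathcal W}\ell_m\le\frac{27}{U-1}\sum_m\gamma_m+2|\mathcal B|,$$

which implies Eq.(12). (Q.E.D.)

### A.2 Estimates for One Site

We fix $m$, drop it from the notation except in $J_m$ and $H_m$, and use $q^0$ and $t$ from Eq.(8). Write $q^0=t\omega$ with $\|\omega\|=1$.

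For any $\delta\in\mathbb R^{M\times U}$ whose $m$-th row is zero, the Cauchy-Schwarz inequality for $G-\lambda I$ gives

$$\Big\|\sum_kG_{mk}\delta_k\Big\|^2\le(1-\lambda)\langle\delta,(G-\lambda I)\delta\rangle\le\tfrac12\langle\delta,(G-\tfrac12I)\delta\rangle. \tag{19}$$

*Comparison of $z$ and $q^0$.* Let $\delta_k=x_k-x_k^0$ for $k\ne m$, and put $\zeta=z-q^0=-\sum_kG_{mk}\delta_k$. Summing Eq.(7) over $k\ne m$ gives $\langle\delta,(G-\frac12I)\delta\rangle\le\langle\zeta,x\rangle$. By Eq.(19), $\|\zeta\|^2\le\frac12\langle\zeta,x\rangle$. Since $x=(1-w)z$, this implies $\langle\zeta,z\rangle\ge\|\zeta\|^2$, and we obtain

$$\|\zeta\|\le\tfrac12\|x\|,\qquad\tfrac12\|z\|\le t\le\|z\|. \tag{20}$$

*Concentration.* Change $Y$ by $Y'$, and let $\delta$ be the resulting change of $X^0$. Eq.(7) gives $\langle\delta,(G-\frac12I)\delta\rangle\le\|Y'\|\|V\delta\|$. At $\lambda=\lambda_U$ we have $G\preceq\frac U2(G-\frac12I)$, so the left side is at most $\frac U2\|Y'\|^2$. By Eq.(19), $t$ has Lipschitz constant at most $1+\sqrt U/2\le\sqrt U$.

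Thus $s=\max(1,t/\sqrt U)$ is a 1-Lipschitz function of $Z$. If $s_0$ is its median, Gaussian concentration [17] states that $\mathbb P(|s-s_0|>y)\le2e^{-y^2/2}$. We also have $s_0\le s(1+|s-s_0|)$, and Eq.(20) gives $s^{-2}/4\le w\le s^{-2}$. Therefore $\mathbb Ew^4\le Cs_0^{-8}$ and $\bar w\ge s_0^{-2}/8$. Since $t\le3\sqrt U$ implies $w\ge1/36$, Markov's inequality yields

$$\mathbb P(t\le3\sqrt U)\le C\bar w^4. \tag{21}$$

*Radial integration by parts.* Let $\varphi(j_{-m},\omega,t)$ be bounded and Lipschitz in $t$. We claim that

$$\mathbb E\,\partial_t\varphi\le3(\mathbb E\varphi^2)^{1/2}. \tag{22}$$

Given $j_{-m}$, let $\bar q$ be the mean of $q^0$. The density of $(t,\omega)$ is proportional to $t^{U-1}\exp(-K_{mm}\|t\omega-\bar q\|^2/2)$. Its negative logarithmic derivative in $t$ is

$$\chi=K_{mm}(t-\langle\omega,\bar q\rangle)-(U-1)/t.$$

Integration by parts gives $\mathbb E\partial_t\varphi=\mathbb E\varphi\chi$ and $\mathbb E\chi^2=\mathbb E\partial_t\chi=K_{mm}+(U-1)\mathbb Et^{-2}$. The boundary terms vanish because $U>2$.

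A noncentral chi-square variable is stochastically larger than the central one, so $\mathbb Et^{-2}\le K_{mm}/(U-2)$. Since $K_{mm}\le2$, we get $\mathbb E\chi^2\le5$. The Cauchy-Schwarz inequality proves Eq.(22).

### A.3 Proof of Eq.(13)

Put $\eta=U^{-1/4}\le1/2$. For an active site, Eq.(9) bounds the operator norm of $J_m$ by $(\frac12-d)^{-1}\le4/(1-w)$. So $\ell\le2/\eta$ when $1-w\ge\eta$.

For the remaining values of $w$, use $e=(t\omega+\zeta)/\|z\|$ and Eq.(20). They give $e^tJ_me\le2\omega^tJ_m\omega+2(1-w)$, and hence $\ell\le\omega^tJ_m\omega+1$. Consider

$$\varphi=-\big(2\eta\sqrt U-\langle\omega,x\rangle\big)_+.$$

By Eq.(20), $\langle\omega,x\rangle=\langle z-\zeta,x\rangle/t\ge\|x\|/2$. Thus $|\varphi|\le2\eta\sqrt U$. Moreover, $\varphi\ne0$ implies $\|x\|<2\sqrt U$, and so $t\le\|z\|\le3\sqrt U$.

Almost everywhere, $\partial_t\varphi=\omega^tJ_m\omega\ge0$ if the site is active and $\langle\omega,x\rangle<2\eta\sqrt U$, and $\partial_t\varphi=0$ otherwise. The first case includes the event $0<1-w<\eta$, on which $\|x\|=\sqrt U(1-w)/\sqrt w<2\eta\sqrt U$. Eqs.(21) and (22) give

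$$\mathbb E\big[\omega^tJ_m\omega\,1\{0<1-w<\eta\}\big]\le C\eta\sqrt U\,\bar w^2.$$

Finally, $m\in\mathcal B$ implies $t\le3\sqrt U$. The left side of Eq.(13) is therefore at most

$$(3+2/\eta)\,C\bar w^4+C\eta\sqrt U\,\bar w^2\le CU^{1/4}\bar w^2.$$

(Q.E.D.)

### A.4 Proof of Eq.(14)

We have $\xi=q/\lambda+x-(V^{-1}Y)_m$. Perturb $Y$ by $v_my^t$ with $y\in\mathbb R^U$. This changes $(V^{-1}Y)_m$ by $y$ and each $j_k$ by $G_{km}y$. Let $\tau$ be $\lambda$ times the divergence of $\xi$ with respect to $y$.

The vector $Z^tv_m$ is standard normal, so Stein's identity gives $\mathbb E\tau=\lambda\mathbb E\langle Z^tv_m,\xi\rangle$. Hence

$$\lambda\,\mathbb E\|\xi\|^2\ge(\mathbb E\tau)^2/U. \tag{23}$$

*Inactive site.* The first-order change $\delta$ of $X$ has zero $m$-th row, and $\sum_kG_{mk}\delta_k=Wy$ for a symmetric matrix $W$. Since $H\succeq-\lambda I$, Eq.(19) gives

$$\langle y,Wy\rangle=\langle\delta_{\mathcal A},(G_{\mathcal A}\otimes I+H)\delta_{\mathcal A}\rangle\ge\|Wy\|^2/(1-\lambda).$$

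So $W\preceq(1-\lambda)I$. The change of $q$ is $(I-W)y$, and therefore $\tau=\operatorname{tr}((1-\lambda)I-W)\ge0$.

*Active site.* The change of $x$ is $(I-J_mH_m)y$, and that of $q$ is $H_m$ times this vector. Hence

$$\tau=\operatorname{tr}\Big[H_m(\lambda I+H_m)\big\{(\lambda I+H_m)^{-1}-J_m\big\}\Big].$$

The matrix in braces is positive semidefinite by Eq.(9). The direction $e$ contributes at least $-d\ge-w$. Its orthogonal complement contributes the nonnegative quantity $(U-1)(1-\lambda)w-(\lambda+h)\gamma$. Since $(U-1)(1-\lambda)\ge U/4$ and $\lambda+h\le(1-w)^{-1}$, we have

$$\tau+w\ge\max\Big(0,\ \frac U4w-\frac\gamma{1-w}\Big).$$

*Combination.* Let $0<\kappa\le1$. If $t\ge\sqrt U+\kappa$, the site is active, and Eq.(20) gives $1-w\ge\kappa/(2\sqrt U)$. If $t\le\sqrt U-\kappa$, the site is inactive, and $\gamma\ge U-t^2\ge\kappa\sqrt U$. In all cases,

$$\tau+w+\frac{2\sqrt U}\kappa\gamma\ge\frac U4\,w\,1\{|t-\sqrt U|\ge\kappa\}. \tag{24}$$

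Apply Eqs.(21) and (22) to $\varphi=-\min\big(2\kappa,(\sqrt U+\kappa-t)_+\big)$. This gives $\mathbb P(|t-\sqrt U|<\kappa)\le C\kappa\bar w^2$. We fix $\kappa$ as an absolute constant so small that this probability is at most $\bar w/2$. Taking expectations in Eq.(24), we obtain

$$\mathbb E\tau+\frac{2\sqrt U}\kappa\mathbb E\gamma\ge\Big(\frac U8-1\Big)\bar w\ge\frac U{10}\bar w.$$

Either $\mathbb E\gamma\ge\kappa\sqrt U\bar w/40$, or $\mathbb E\tau\ge U\bar w/20$. In the second case, Eq.(23) gives $\lambda\mathbb E\|\xi\|^2\ge U\bar w^2/400$. Since $\bar w\le1$, both cases imply Eq.(14). (Q.E.D.)
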